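# The Cost of One More Measurement: Counting Break-Points in Sequential Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential compressed sensing decoder solves a new $\ell_1$ problem after every sample. Homotopy methods start from the previous solution, and their cost is the number of break-points on the way to the new one. We find the expectation of this number to first order. We assume Gaussian measurements, a ratio $M/N$ of samples to unknowns converging in $(0,1)$, and a bounded signal with a limiting empirical distribution and a positive fraction of zeros.

At a fixed signal-to-noise ratio, one explicit formula covers all regularization parameters $0\le\lambda=O(N)$. The count has order $N/\sqrt{1+\lambda}$. The formula also holds with neither noise nor regularization, below the recovery threshold and with non-zero entries bounded away from zero. There it shows that the parametric simplex rule needs linearly many pivots per sample.

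In the noisy case with $\lambda\ge N^\gamma$, $\gamma>2/3$, we prove a matching lower bound, including the constant, for every solver that changes the support one index at a time.

## I. Introduction

In the sequential compressed sensing scheme of Malioutov, Sanghavi and Willsky [1], random measurements arrive one by one, and the decoder stops when its reconstruction passes a test. This saves samples, but requires a new reconstruction after each of them.

Section VII of [1] proposes to reduce this cost by warm starts. For noiseless data it gives an augmented linear program that starts at the previous solution. For noisy data it points to the homotopy of Garrigues and El Ghaoui [2] and Asif and Romberg [3], whose running time depends on the number $B$ of break-points of a solution path. The evidence for both methods comes from simulations.

In this paper we determine how small $B$ is. Under the assumptions of Section II, which include Gaussian measurements and $M$ proportional to $N$, we prove

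$$
E[B]\sim\Big(\frac2\pi\Big)^{3/2}ND\int_0^{\pi/2}\cos\psi\;e^{-\theta_*(1-\cos\psi)}\,d\psi .
$$

Here $D>0$ is an explicit constant and $\theta_*$ is an explicit multiple of $\lambda$. At the standard scale $\lambda\asymp N$, one sample costs order $\sqrt N$ steps. For bounded $\lambda$ it costs order $N$ steps, comparable to the size of the whole support.

In Section III we derive an exact integral for $E[B]$ (Proposition 1). In Section IV we evaluate it (Proposition 2) and apply the result to the linear program of [1]. In Section V we show that, with noise and $\lambda\ge N^\gamma$, $\gamma>2/3$, almost every step of the homotopy is necessary (Proposition 3).

We know of no earlier result giving the order of $B$ for a random ensemble. The path in $\lambda$, which is a different curve, has exponentially many pieces in the worst case [4] and polynomially many after smoothing [5]. Without regularization, our path is dual to one stage of Borgwardt's dimension-by-dimension simplex method [6], [7]. His Gaussian estimate, of order $M^{3/2}\sqrt{\log N}$ for $N\to\infty$, counts an entire shadow for objectives independent of the constraints; see [8] for recent smoothed bounds. Here only part of the shadow is followed, and the objective depends on the constraints. Break-points were compared with the change in support, for another online problem, in [9].

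The scalar equations we use come from [10], and their variational form from [11]. Parametrizing a solution by its active entries and inactive subgradients also appears, for a fixed design, in [12].

## II. Brief overview of the sequential homotopy

We observe $y_i=\mathbf a_i^Tx^*+n_i$, with independent $\mathbf a_i\sim\mathcal N(0,I_N)$ and $n_i\sim\mathcal N(0,\sigma^2N)$. For $\lambda>0$, the homotopy follows the minimizer of

$$
\frac12\sum_{i\le M}(y_i-\mathbf a_i^Tx)^2+\frac t2(y_{M+1}-\mathbf a_{M+1}^Tx)^2+\lambda\|x\|_1 \tag{1}
$$

from $\hat x^M$ at $t=0$ to $\hat x^{M+1}$ at $t=1$.

We treat the standardized noise as an extra column, with index $0$. The old rows then form a standard Gaussian $M\times(N+1)$ matrix $A$, and the new row is $a\in\mathbb R^{N+1}$. With $\delta=(-\sigma\sqrt N,\;x-x^*)$, the old residuals are $-A\delta$ and the new one is $r=-a^T\delta$.

Let $S$ be the support of $x$, $s=|S|$ and $d=M-s$. The complement $S^c$ includes $0$, and $|\cdot|$ is the Euclidean norm of a vector. The interior of the path consists of the triples $(x,p,\mu)$ with

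$$
A\delta+\lambda p=0,\quad w=A^Tp+\mu a,\quad w_S=\operatorname{sign}x_S,\quad \max_{j\ge1}|w_j|\le1, \tag{2}
$$

$$
\mu(r-\lambda\mu)>0. \tag{3}
$$

Indeed, (2) is the optimality condition for (1) with $t=\lambda\mu/r$, and (3) says $0<t<1$.

For $\lambda=0$ we take (2)–(3) as the definition, and $\hat x^M$ is the basis pursuit solution. The path then consists of the solutions of the augmented program of [1] as the cost $|\mu|$ of its slack variable rises from zero, until the slack vanishes. This is the parametric simplex rule.

A *break-point* is a solution of (2)–(3) together with an index $j\ge1$ for which $x_j=0$ and $|w_j|=1$. Let $B$ be their number. By general position, break-points almost surely have $d\ge0$. For $\lambda=0$ they have $d=0$ and $\delta_{S^c}\ne0$.

For fixed support and signs, the equalities in (2) are linear. Their derivative in $\mu$ gives

$$
\dot p=-A_S(A_S^TA_S)^{-1}a_S,\qquad \dot w_j=a_j+A_j^T\dot p. \tag{4}
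$$

The system for $(x_S,p)$ at fixed $\mu$, and the system for $(x_S,p,\mu)$ with $w_j=\pm1$, have absolute determinants

$$
\lambda^d\det(A_S^TA_S)\quad\text{and}\quad\lambda^d\det(A_S^TA_S)\,|\dot w_j|, \tag{5}
$$

where $0^0=1$. These are almost surely non-zero if $\lambda>0$ or $d=0$. So each break-point is an entry into or an exit from the support, and $B\le2N3^N$.

Let $Z$ be standard Gaussian, with density $\phi$, and let $\eta(u;\tau)=\operatorname{sign}(u)(|u|-\tau)_+$.

**Assumptions.** As $N\to\infty$, $M/N\to\nu\in(0,1)$ and $\lambda/N\to\Lambda\in[0,\infty)$. The signal is deterministic with uniformly bounded entries, at least a fixed positive fraction of which are zero. Their empirical distribution converges to the law of a variable $X$, taken independent of $Z$. One of the following holds.

- *Noisy case:* $\sigma>0$ is fixed and $\lambda\ge0$.
- *Noiseless case:* $\sigma=\lambda=0$, the non-zero entries are bounded away from zero, and, with $\varepsilon=P(X\ne0)$,
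$$
\nu<\nu_c:=\inf_{\tau>0}\{\varepsilon(1+\tau^2)+(1-\varepsilon)E\,\eta(Z;\tau)^2\}.
$$

In the noiseless case $P(\hat x^M\ne x^*)\to1$ [13, Thm. II, Prop. 4.5]. This is the range in which the decoder has not yet stopped.

## III. Exact formula for the number of break-points

We first average the determinants (5). Let $\chi_k$ denote a chi variable with $k$ degrees of freedom, and put

$$
c_d=E[1/\chi_{d+3}]=\sqrt{2/\pi}\int_0^{\pi/2}\cos^{d+1}\psi\,d\psi .
$$

Fix $S$, an index $j\ge1$ outside $S$, and vectors $\delta,\rho,a$ with $\delta_{S^c}\neq0$ and with $\rho_S\ne0$ unless $S$ is empty. Define

$$
\kappa=\frac{|\delta_{S^c}|}{|\delta|},\quad \Sigma=I-\frac{\delta_S\delta_S^T}{|\delta|^2},\quad b=-\frac{\delta_j\delta_S}{|\delta_{S^c}|^2},\quad \varsigma^2=1-\frac{\delta_j^2}{|\delta_{S^c}|^2}.
$$

Let $\tilde\rho=\Sigma^{-1/2}\rho_S$. Split $\Sigma^{-1/2}a_S$ into a scalar component $h_1$ along $\tilde\rho$ and a vector $h$ orthogonal to it.

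**Lemma 1.** *Let $A$ have first row $\rho^T$, and let its other rows be independent standard Gaussian vectors in $\delta^\perp$. Then*

$$
E\det(A_S^TA_S)=\frac{(M-1)!}{d!}J,\qquad J:=\kappa^2(d+|\tilde\rho|^2).
$$

*Under the law reweighted by this determinant, $\dot w_j=a_j+\varsigma|h|Z/\chi_{d+3}+\mathrm{err}$, where $Z$ and $\chi_{d+3}$ are independent and*

$$
E|\mathrm{err}|\le|a_S^Tb|+\big(1+|\rho_j-\rho_S^Tb|\big)\frac{|h_1|+c_d|h|}{\sqrt{d+|\tilde\rho|^2}}.
$$

*The reweighting density has second moment at most $3M^2$.*

The proof is in Appendix A. Let $V$ be the reweighted mean of $|\dot w_j|$. By the lemma, $J$ and $JV$ are bounded by a fixed polynomial in $N,|\rho|,|a|,1/\kappa$.

We next introduce a model with independent coordinates. For $\alpha,\tau>0$ and $z\sim\mathcal N(0,I_{N+1})$, set

$$
\xi=(\sigma\sqrt N,x^*)/\alpha,\quad u=\xi+z,\quad x_i=\alpha\,\eta(u_i;\tau)\ \ (i\ge1),\quad \tau w=u-(0,x)/\alpha .
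$$

Then $z=\delta/\alpha+\tau w$. Put

$$
R=\frac{|\delta|}\alpha,\quad Q=\frac{\tau\,w^T\delta}\alpha,\quad\theta=\frac\lambda{\alpha\tau},\quad q=-Q-\theta,\quad P_d(\theta)=\frac{e^{-\theta}\theta^d}{d!}.
$$

For $0<|\omega|<\pi/2$ let

$$
k_\omega(q)=\frac{\phi(q\cot\omega/R)}{R\,|\sin\omega|},
$$

and let $k_0$ be the Dirac mass at $0$. Write $d\mathfrak m=2\,d\alpha\,d\tau/(\alpha\tau)$. All integrands below are zero unless $d\ge0$ and $\delta_{S^c}\ne0$.

**Proposition 1.** *Suppose $\sigma>0$ or $\lambda=0$.*

*(a) For the solution after $M$ samples, let $\tau=1/|p|$ and $\alpha=|\delta|/\chi_{M+1}$, using an independent chi variable. On the event $\delta_{S^c}\neq0$, the law of $(\alpha,\tau,z)$ is*

$$
R^2P_d(\theta)\,k_0(q)\,J\;P(dz)\,d\mathfrak m,\qquad\text{with }\rho=\tau w. \tag{6}
$$

*Given $(x,w,p)$, and after rotating $p$ to the first axis, $A$ has the reweighted law of Lemma 1.*

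*(b) We have*

$$
E[B]=\sum_{j\ge1,\,\pm}\int\phi(\tau\mp\xi_j)\,E\Big[R^2P_d(\theta)1_{q>0}\,e^{-q}\!\int_{-\pi/2}^{\pi/2}\!\cos^{M-1}\!\omega\;k_\omega(q)\,E_v[JV]\,d\omega\,\Big|\,u_j=\pm\tau\Big]d\mathfrak m. \tag{7}
$$

*Here $\rho=\tau w\cos\omega-v\sin\omega$ and $a=\tau w\sin\omega+v\cos\omega$, where $v$ is standard Gaussian conditioned on $v^T\delta/|\delta|=-q\cot\omega/R$.*

*Proof.* We use the Kac–Rice formula [14, Thms. 6.2, 6.4]. Let $F$ be a smooth Gaussian map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, with non-degenerate values and almost surely non-degenerate zeros. The expected sum of a non-negative weight over its zeros is the integral of the density of $F$ at $0$ times the conditional mean of the weight multiplied by $|\det F'|$.

We apply this to the two systems in (5), for each support and sign pattern. We condition also on the free entries of $w$, so that the inequalities only restrict the domain of integration.

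Write $(|p|,\mu)=\beta(\cos\omega,\sin\omega)$ and $\tau=1/\beta$, with $\omega=0$ in (a). Rotate the rows of $A$ so that the first is $\rho=A^Tp/|p|$. For fixed $(x,p,\mu)$, the vectors

$$
\tau w=\rho\cos\omega+a\sin\omega,\qquad v=a\cos\omega-\rho\sin\omega
$$

and the other $M-1$ rows are independent standard Gaussians.

The equation $A\delta=-\lambda p$ says that those other rows are orthogonal to $\delta$, and that $\rho^T\delta=-\lambda\beta\cos\omega$. For any $\alpha>0$, the latter reads $v^T\delta\sin\omega=-\alpha q\cos\omega$. Hence the density of $(A\delta+\lambda p,w)$ at $(0,w)$ is

$$
(2\pi)^{-(M+N)/2}|\delta|^{1-M}\beta^{-N-1}e^{-\tau^2|w|^2/2}\,k_\omega(q)/\alpha .
$$

By Lemma 1, the mean Jacobian is $\lambda^d(M-1)!/d!$ times $J$ in (a), and times $E_v[JV]$ in (b). Also (2) gives $\mu(r-\lambda\mu)=\alpha\beta q$, so (3) means $q>0$.

Three further factors appear.

- The law of $\alpha=|\delta|/\chi_{M+1}$ is $R^{M+1}e^{-R^2/2}\,2^{(1-M)/2}\,\Gamma(\frac{M+1}2)^{-1}d\alpha/\alpha$.
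- Polar coordinates for $p$ give $2\pi^{M/2}\Gamma(M/2)^{-1}\beta^{M-1}d\beta$, multiplied in (b) by $\beta\cos^{M-1}\omega\,d\omega$.
- Changing from $(x_S,w_{S^c})$ to $u$ gives $\alpha^s\beta^{N+1-s}$, with one power of $\beta$ fewer in (b).

The powers of $\alpha,\beta,\lambda$ combine to $\theta^d\,d\alpha\,d\beta/(\alpha\beta)$. The exponents combine through $R^2+\tau^2|w|^2=|z|^2+2\theta+2q$. The duplication formula for $\Gamma$ reduces the constants to $2(2\pi)^{-(N+1)/2}$. $\square$

## IV. Break-points in large dimensions

Consider the equations

$$
\frac{\sigma^2}{\alpha^2}+E\Big[\eta\Big(\frac X\alpha+Z;\tau\Big)-\frac X\alpha\Big]^2=\nu,\qquad P\Big(\Big|\frac X\alpha+Z\Big|>\tau\Big)+\frac\Lambda{\alpha\tau}=\nu. \tag{8}
$$

We need two facts about the independent model, proved in Appendices B and C under the assumptions of Section II. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$.

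**Lemma 2.** *Equations (8) have at most one solution in $(0,\infty)^2$. Every sequence $(\alpha,\tau)$ along which $E[R^2]/N\to\nu$ and $(E[s]+\theta)/N\to\nu$ converges to a solution.*

**Lemma 3.** *Let $f(k,y)$ be the joint mass in $k$ and density in $y$ of $(s,Q)$, and let $f_{j,\pm}$ be its version given $u_j=\pm\tau$. Uniformly for $(\alpha,\tau)$ in a compact subset of $(0,\infty)^2$, $k\ge\sqrt N$ and $|k-k'|+|y-y'|\le N^{0.2}$, both $f(k',y')$ and $f_{j,\pm}(k',y')$ equal $(1+o(1))f(k,y)$ up to a negligible term.*

Our main result is the following.

**Proposition 2.** *Under the assumptions of Section II, (8) has a unique solution $(\alpha_*,\tau_*)$. Put*

$$
D=E[\phi(\tau_*-X/\alpha_*)+\phi(\tau_*+X/\alpha_*)],\qquad\theta_*=\frac{\lambda}{\alpha_*\tau_*}.
$$

*Then*

$$
E[B]\sim\frac2\pi ND\,g(\theta_*),\qquad g(\theta):=\sum_dP_d(\theta)c_d=\sqrt{\frac2\pi}\int_0^{\pi/2}\cos\psi\;e^{-\theta(1-\cos\psi)}d\psi. \tag{9}
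$$

Note that $g(0)=\sqrt{2/\pi}$ and $g(\theta)\sim\theta^{-1/2}$ as $\theta\to\infty$.

*Proof.* The total mass of (6) tends to $1$, so it suffices to compare (7) with it.

*Step 1: a polynomial range.* Outside probability $e^{-cN\log N}$, the matrix $\binom A{a^T}$ has norm at most $N$, and without column $0$ its smallest singular value is at least $1/N$. For the latter claim, note that the distance from each row to the span of the others is $\chi_{N-M}$. Since $B\le2N3^N$, the exceptional event contributes negligibly.

Off this event, some $x^\circ$ of polynomial norm fits all $M+1$ samples. Along the path, and at its start,

$$
\|x^\circ\|_1-\|x\|_1\ge\sum_{i\ge1}w_i(x_i^\circ-x_i)=\lambda|p|^2+\mu r\ge0 .
$$

Moreover $|\delta_{S^c}|\ge c$ and $\beta\le N^{3/2}$. We have $\beta\ge1/N$ whenever some $|w_j|=1$. The only other possibility is $\hat x^M=0$ in (6), where $p=y/\lambda$ satisfies the same bound with probability tending to one.

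We now impose $|R-\sqrt M|\le N^{0.3}$. Since $R$ is the auxiliary chi variable, this multiplies both totals by $1-o(1)$. We may then assume that $\alpha,\tau,\kappa$ lie in $[N^{-C},N^C]$.

*Step 2: concentration.* On this range of $R$, the kernel $k_\omega(q)$ lies between two functions of $(\omega,q)$ alone, obtained by inserting the extreme values of $R$. The factors $R^2J$ and $R^2E_v[JV]$ are bounded by a polynomial in $N$, $|z|$ and $|v^T\delta|/|\delta|$.

The singular kernels do not magnify rare events by more than a power of $N$. Indeed, there is always a coordinate $i\ne j$ in which $Q$ is linear on at most two intervals, with slope at least $N^{-C}$ in modulus. If $\sigma>0$ take $i=0$. Otherwise $s=M$, and any $i\in S$ will do. Summing over $i$ and integrating over $z_i$ first replaces the kernel by at most $N^C$ times its integral.

The Gaussian factors therefore let us assume $\max_i|z_i|\le N^{0.1}$. After that, we may discard any event whose probability stays negligible when two coordinates are allowed to change within this range. Since $R$ is $1$-Lipschitz in $z$ and $s$ is a sum of independent indicators, we may assume

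$$
|R-E[R]|\le N^{0.2},\qquad|s-E[s]|\le N^{0.7}.
$$

The factors $P_d(\theta)$, $\cos^{M-1}\omega$, $e^{-q}$ and $\phi$ let us also assume

$$
|d-\theta|\le(1+\sqrt\theta)\log^2N,\quad|\omega|\le N^{-0.4},\quad q\le N^{0.1},\quad\frac{|v^T\delta|}{|\delta|}\le N^{0.1}. \tag{10}
$$

What remains of (6) is non-empty. So Lemma 2 gives a solution of (8), and confines $(\alpha,\tau)$ to a shrinking neighborhood $U_N$ of it. On $U_N$, Bernstein's inequality lets us assume that $Q$, $|\delta_S|^2$ and $w_S^T\delta_S$ are within $N^{0.7}$ of their means. We call the remaining configurations *typical*.

*Step 3: the Jacobians.* We have $|\tilde\rho|^2=|\rho_S|^2+(\rho_S^T\delta_S)^2/|\delta_{S^c}|^2$. Thus on typical configurations $s/N$, $\kappa$, and $J/N$ at $\rho=\tau w$ converge uniformly to positive constants. Call the last one $J_*$.

In (7), exclude a negligible set of $v$. By (10), $|\rho-\tau w|=O(N^{0.1})$. Also, $a$ is a standard Gaussian vector plus a vector of norm $O(N^{0.1})$ whose $j$th entry is $o(1)$. Since $|b|=O(N^{-1/2})$, we get

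$$
J\sim NJ_*,\quad|h|^2\sim s,\quad h_1=O(N^{0.1}),\quad a_S^Tb=o(1),\quad\rho_j-\rho_S^Tb=O(1),\quad\varsigma\to1.
$$

The error in Lemma 1 is then $o(\sqrt Mc_d)$. Averaging over $a_j$ gives, uniformly in $d$,

$$
\frac{E_v[JV]}{NJ_*}\sim\sqrt{\frac2\pi}\,E\sqrt{1+\frac s{\chi_{d+3}^2}}=\sqrt{\frac2\pi}\,c_d\,E\sqrt{s+\chi_{d+2}^2}\sim\sqrt{\frac{2M}\pi}\,c_d .
$$

*Step 4: comparison.* Let $K(q)$ be either of the two bounds from Step 2 on

$$
1_{q>0}\,e^{-q}\int\cos^{M-1}\omega\,k_\omega(q)\,d\omega .
$$

Substitute $q=Rt|\tan\omega|$ and $\omega=m/\sqrt M$, with $R\sim\sqrt M$. For both bounds,

$$
\int K(q)\,dq\sim\frac2{\sqrt M}\int_0^\infty\!\!\int_0^\infty\phi(t+m)\,dt\,dm=\sqrt{\frac2{\pi M}}. \tag{11}
$$

After these replacements, we can lift the concentration restrictions at negligible cost, as in Step 2. The restriction $|R-\sqrt M|\le N^{0.3}$ can also be lifted, because the others imply it: Gaussian integration by parts gives $E[R^2]=E[s]-E[Q]=M+O(N^{0.7})$.

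Up to negligible terms, and with $d$ and $q$ restricted as in (10), we are left with

$$
1\sim MNJ_*\int_{U_N}\sum_dP_d(\theta)f(M-d,-\theta)\,d\mathfrak m,
$$

$$
E[B]\sim MNJ_*\sqrt{\frac{2M}\pi}\int_{U_N}\sum_{j,\pm}\phi(\tau\mp\xi_j)\sum_dP_d(\theta)c_d\int K(q)f_{j,\pm}(M-d,-\theta-q)\,dq\,d\mathfrak m .
$$

By Lemma 3 we may replace the last density by $f(M-d,-\theta)$.

We may also replace $c_d$ by $g(\theta)$. If $\theta\le N^{0.1}$, this holds because Lemma 3 makes the density asymptotically constant in $d$. If $\theta>N^{0.1}$, it holds because $c_d\sim\theta^{-1/2}\sim g(\theta)$.

Finally, on $U_N$ we have $g(\theta)\sim g(\theta_*)$ and $\sum_{j,\pm}\phi(\tau\mp\xi_j)\sim ND$. Together with (11), this gives (9). $\square$

### A. The noiseless linear program

For $\lambda=0$, each pivot of the parametric rule contributes one entry and one exit, except the last, in which the slack variable exits. A run with at least one pivot thus has $(B+1)/2$ pivots. In the noiseless case of Section II, Proposition 2 gives

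$$
E[\text{pivots for one sample}]\sim\frac{\sqrt2}{\pi^{3/2}}\,DN\approx0.254\,DN .
$$

This holds for every $\nu\in(0,\nu_c)$. By Fatou's lemma, the expected number of pivots of this rule before recovery is at least $cN^2$.

## V. Lower bound for other solvers in the noisy case

Let $\Delta$ be the size of the symmetric difference of the supports of $\hat x^M$ and $\hat x^{M+1}$. Any solver that adds or removes one index per step needs at least $\Delta$ steps, even if it knows the answer in advance. In particular $\Delta\le B$.

**Proposition 3.** *In the noisy case of Section II, suppose $\lambda\ge N^\gamma$ for a fixed $\gamma>2/3$, and let $\ell=N/\sqrt{\theta_*}$. Then*

$$
E[\Delta]\sim E[B]\sim\frac2\pi D\ell .
$$

*Both $\Delta/(D\ell)$ and $B/(D\ell)$ converge in distribution to $\sqrt{2/\pi}\,|Z|$.*

*Proof.* Describe the old solution by Proposition 1(a). With probability tending to one it is typical. By Chernoff's bound and Step 2 above, we may also assume, for any fixed finite family of bounded intervals $I$, that

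$$
\#\{j\ge1:\sqrt\theta(|u_j|-\tau)\in I\}=(|I|+o(1))D\ell. \tag{12}
$$

Condition on $(x,w,p,\alpha)$, and let $G$ be the last $M-1$ rows of the rotated matrix $A$. By the second moment bound in Lemma 1, an event that is negligible without reweighting remains negligible with it. In Steps 1 and 2 we therefore treat $G$ as Gaussian, and omit negligible events. Note that $\ell=O(N^{2/3})$ and $\ell/\theta\le N^{-c}$.

*Step 1: near-orthogonality.* For $F\subset\{1,\dots,N\}$, let $H_F$ be the Gram matrix of the columns $A_F$ after projecting out the span of $A_{S\setminus F}$. We claim that

$$
\|H_F/\theta-I\|\le N^{-c}\qquad\text{whenever }|F|\le\ell\log N. \tag{13}
$$

The form $y_F^TH_Fy_F$ is the minimum over $y_{S\setminus F}$ of $(\rho^Ty)^2+|Gy|^2$, for $y$ supported on $S\cup F$. Dropping the first term bounds it below. Imposing $\rho^Ty=0$ bounds it above.

Each bound is a Wishart form with $d+O(|F|)$ degrees of freedom. Its scale matrix has eigenvalues between $1-|\delta_F|^2/|\delta_{S^c}|^2$ and $1+|\rho_F|^2/|\rho_{S\setminus F}|^2$. Both numbers are $1+O(N^{-c})$, since $|\delta_j|=O(N^{0.1})$ and $|\rho_j|\le\tau$ for $j\ge1$.

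For $k\le n$, the singular values of a standard Gaussian $n\times k$ matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [15]. Taking $t^2=4\ell\log^2N$ and a union bound over $F$ proves (13).

*Step 2: a linear prediction.* Fix $L>0$, and put

$$
W=\{j\ge1:\sqrt\theta\,\big||u_j|-\tau\big|\le L\},\qquad T=S\setminus W .
$$

Let $\dot x$ be supported on $T$, chosen so that $\dot w=a-A^TA\dot x/\lambda$ vanishes on $T$. Put $\dot u=\dot x/\alpha+\tau\dot w$.

For $j\notin T$, the entry $\dot w_j$ is given by (4) with $T$ in place of $S$. Equations (15)–(16) of Appendix A give

$$
\dot w_j=a_j+\tilde G_j^T\zeta+o(1),\qquad|\zeta|^2\sim s/\theta .
$$

The Gaussian matrix $\tilde G_W$ is independent of $\zeta$ and $a$. Its rows have covariance $I-\delta_W\delta_W^T/|\delta_{T^c}|^2=I+o(1)$.

For $j\in T$, block elimination shows that $\dot x_j$ equals $\lambda/(H_{W\cup\{j\}})_{jj}$ times the expression $\dot w_j$ of (4) for the support $T\setminus\{j\}$. Since $1+s/\theta\sim M/\theta$, we obtain

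$$
\max_{j\ge1}|\dot u_j|=O\big(\sqrt{N/\theta}\,\log N\big),\qquad\Big|\frac{\dot u_W}{\tau\sqrt{M/\theta}}-\tilde z\Big|=o(\sqrt\ell), \tag{14}
$$

where $\tilde z$ is a standard Gaussian vector indexed by $W$.

*Step 3: the new solution.* Let $(\bar x,\bar p,\mu)$ be the solution at $t=1$, with subgradient $\bar w$, and put $\bar u=\bar x/\alpha+\tau\bar w$. The vector $(\bar p,\mu)$ has a uniformly distributed direction, by rotation invariance of the rows. Its length converges to $1/\tau_*$, by Step 2 of Section IV applied to $M+1$ samples. Hence $m:=\tau\sqrt M\mu$ converges in distribution to $Z$.

Let $F$ consist of $W$ and all $j$ with $\operatorname{sign}\bar x_j\ne\operatorname{sign}x_j$. By Proposition 2 and Markov's inequality, $|F|\le|W|+B\le\ell\log N$ with probability tending to one.

The vector $y=\bar x-x-\mu\dot x$ is supported on $S\cup F$. The vector $\bar w-w-\mu\dot w=-A^TAy/\lambda$ vanishes on $S\setminus F$, so on $F$ it equals $-H_Fy_F/\lambda$. Thus $\mathcal E=\bar u-u-\mu\dot u$ satisfies

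$$
\mathcal E_F=(I-H_F/\theta)\,y_F/\alpha .
$$

Soft thresholding is $1$-Lipschitz, and $\dot x,\dot w$ have disjoint supports. Therefore $|y_F|/\alpha\le|\mathcal E_F|+2|\mu||\dot u_F|$. Now (13) and (14) give, in probability,

$$
\big|\sqrt\theta\,(\bar u-u)_W-m\tilde z\big|=o(\sqrt\ell).
$$

*Step 4: counting.* Fix $\epsilon>0$. Count the $j\in W$ for which adding $m\tilde z_j/\sqrt\theta$ to $u_j$ carries $|u_j|$ across $\tau$ with margin $\epsilon/\sqrt\theta$. By Step 3, all but $o(\ell)$ of them contribute to $\Delta$.

For fixed $m$, (12) and Hoeffding's inequality show that the count is

$$
2D\ell\int_0^LP(|m|Z>t+\epsilon)\,dt+o(\ell),
$$

outside a negligible event. The count is monotone in $|m|$ for each sign of $m$, so the estimate holds uniformly for bounded $m$. Letting $L\to\infty$ and $\epsilon\to0$ gives

$$
\frac B{D\ell}\ge\frac\Delta{D\ell}\ge\sqrt{\frac2\pi}\,|m|-o(1)\quad\text{in probability}.
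$$

By Proposition 2, the left side has mean tending to $2/\pi$. This is also the mean of $\sqrt{2/\pi}\,|Z|$. Fatou's lemma gives $E[\Delta]\sim E[B]$, and forces equality in every joint limit in distribution. $\square$

## VI. Conclusion and discussion

Under the assumptions of Section II, the sequential homotopy takes order $N/\sqrt{1+\lambda}$ steps per sample on average, with the constant given by (9). With noise and $\lambda\ge N^\gamma$, $\gamma>2/3$, no rule for adding and removing single indices improves that constant. A solver with fewer steps must change many indices at once.

For smaller $\lambda$, our count concerns the homotopy only. In particular, the linear bound of Section IV-A applies to the parametric rule, and does not exclude a faster pivot rule for the augmented program of [1]. The proofs also rely on rotation invariance, so they do not cover the Bernoulli ensemble.

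## Appendix A. Derivation of the mean Jacobian

The case $S=\emptyset$ is immediate. Otherwise, let $G$ be the last $M-1$ rows of $A$. Gaussian regression gives $G_j=G_Sb+\tilde G_j$, where $\tilde G_j\sim\mathcal N(0,\varsigma^2I)$ is independent of $G_S$. Write $\dot p=(\dot p_1,\zeta)$. Since $A_S^T\dot p=-a_S$,

$$
\dot w_j=a_j-a_S^Tb+\dot p_1(\rho_j-\rho_S^Tb)+\tilde G_j^T\zeta. \tag{15}
$$

In an orthonormal basis starting with the direction of $\tilde\rho$, write $G_S\Sigma^{-1/2}=[g_1,G_2]$. This is a standard Gaussian matrix. The vector $\dot p$ is the shortest solution of

$$
G_2^T\zeta=-h,\qquad\dot p_1|\tilde\rho|+g_1^T\zeta=-h_1.
$$

Let $\zeta_0$ be the shortest solution of the first equation. Let $g'$ be the projection of $g_1$ on the $d$-dimensional kernel of $G_2^T$. Then

$$
|\zeta_0|=\frac{|h|}{\chi_{d+1}},\qquad\dot p_1^2+|\zeta-\zeta_0|^2=\frac{(h_1+g_1^T\zeta_0)^2}{|\tilde\rho|^2+|g'|^2}. \tag{16}
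$$

Here $\chi_{d+1}$ is the distance of the last column of $G_2$ from the span of the others, in a basis ending with the direction of $h$.

Since $\det\Sigma=\kappa^2$, Gram–Schmidt orthogonalization gives

$$
\det(A_S^TA_S)=\kappa^2\big(|\tilde\rho|^2+|g'|^2\big)\prod_{k=d+1}^{M-1}\chi_k^2,
$$

with independent factors and $|g'|^2\sim\chi_d^2$. The mean follows. The normalized second moment is at most $3\prod_{k<M}(1+2/k)\le3M^2$.

Reweighting keeps the factors independent and turns $\chi_{d+1}$ into $\chi_{d+3}$. It leaves $g_1^T\zeta_0/|\zeta_0|$ standard Gaussian and independent of them. By Jensen's inequality, the reweighted mean of $(|\tilde\rho|^2+|g'|^2)^{-1/2}$ is at most $(|\tilde\rho|^2+d)^{-1/2}$. Taking $a_j+\tilde G_j^T\zeta_0$ as the main term in (15), and bounding the rest by (16), proves Lemma 1.

## Appendix B. The scalar equations

With $\beta=1/\tau$, solutions of (8) are the critical points of

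$$
\frac\beta2\Big(\nu\alpha+\frac{\sigma^2}\alpha\Big)-\frac{\Lambda\beta^2}2+E\min_y\Big\{\frac{\beta y^2}{2\alpha}-\beta Zy+|X+y|\Big\}.
$$

Its $\alpha$-derivative is $\beta/2$ times the difference between $\nu$ and the left side of the first equation. This is strictly increasing in $\alpha$, because the risk of soft thresholding at mean $\xi$ has derivative $2\xi P(|\xi+Z|<\tau)$, and either $\sigma>0$ or $P(X\ne0)>0$.

The function is strictly concave in $\beta$. Indeed, the minimum is over affine functions of $\beta$, and its minimizer varies with $\beta$ with positive probability. So there is at most one critical point.

For Lemma 2 it remains to show that the sequence stays in a compact subset of $(0,\infty)^2$, since its limit points then solve (8). We pass to subsequences as needed.

- $\tau$ is bounded below, because $E[s]/N\ge P(|Z|>\tau)$ and $\nu<1$.
- $\alpha$ is bounded below. If $\sigma>0$, use $R^2\ge\sigma^2N/\alpha^2$. In the noiseless case, $\alpha\to0$ would give $\liminf E[R^2]/N\ge\nu_c>\nu$ for bounded $\tau$, and $E[R^2]/N\to\infty$ for $\tau\to\infty$.
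- $\tau$ is bounded above, since otherwise $(E[s]+\theta)/N\to0$.
- $\alpha$ is bounded above. Otherwise, in the limit, $E\,\eta(Z;\tau)^2=\nu=P(|Z|>\tau)$. But integration by parts gives $P(|Z|>\tau)=E\,\eta(Z;\tau)^2+\tau E|\eta(Z;\tau)|$.

## Appendix C. Smoothness of the law of $(s,Q)$

A zero entry of the signal contributes $(0,0)$ to $(s,Q)$ if $|z_i|\le\tau$, and $(1,\tau(|z_i|-\tau))$ otherwise. Consider the $n\ge cN$ zero entries other than $j$. The number $k$ of active ones is binomial. Given $k$, their contribution to $Q/\tau$ has density $F_{k,\tau}$, the $k$-fold convolution of the density proportional to $\phi(\tau+y)1_{y>0}$.

If $\Psi$ is the moment generating function of one summand, then

$$
F_{k,\tau}(y)=e^{-ty}\,\Psi(t)^kF_{k,\tau-t}(y). \tag{17}
$$

Suppose $(k,y)$ is farther than $N^{0.6}$ from its mean. Then Hoeffding's inequality and (17) make the joint density negligible, both there and after any shift of size $O(N^{0.2})$.

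Otherwise, such a shift changes the binomial mass by a factor $1+O(N^{-0.2})$. Choose $t=O(N^{-0.4})$ so that $F_{k,\tau-t}$ has mean $y$. The shift changes $e^{-ty}\Psi(t)^k$ by a factor $1+o(1)$. It changes $F_{k,\tau-t}(y)$ by such a factor too, by the local limit theorem for densities [16, Ch. VII]. That theorem applies uniformly, because the summands have bounded densities, bounded third moments, and variances bounded below.

Now add the contributions of the other coordinates. Outside a negligible event, coordinate $j$ contributes $O(N^{0.1})$, whether or not it is conditioned. The event that none of the $n$ entries is active has exponentially small probability, and on it another active coordinate bounds the density of $Q$. Averaging over the other coordinates proves Lemma 3.

## References

[1] D. M. Malioutov, S. R. Sanghavi and A. S. Willsky, "Sequential compressed sensing," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

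[2] P. Garrigues and L. El Ghaoui, "An homotopy algorithm for the Lasso with online observations," *NIPS*, 2008.

[3] M. S. Asif and J. Romberg, "Dynamic updating for $\ell_1$ minimization," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[4] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *ICML*, 2012.

[5] Y. Li and Y. Singer, "The well tempered Lasso," arXiv:1806.03190.

[6] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

[7] G. Höfner, *Lineare Optimierung mit dem Schatteneckenalgorithmus*. Dissertation, Universität Augsburg, 1995.

[8] E. Bach and S. Huiberts, "Optimal smoothed analysis of the simplex method," arXiv:2504.04197.

[9] Y. Ye, L. Lei and C. Ju, "HONES: A fast and tuning-free homotopy method for online Newton step," arXiv:1610.04329.

[10] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

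[11] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, vol. 49, 2021.

[12] Q. Zhou, "Monte Carlo simulation for Lasso-type problems by estimator augmentation," *J. Amer. Statist. Assoc.*, vol. 109, 2014.

[13] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[16] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.
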